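# Densest Subgraphs in Evolving Graphs by Counting Edge Flips

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Epasto, Lattanzi and Sozio (WWW 2015) showed that a $2(1+\epsilon)$-approximate densest subgraph can be maintained, and written out explicitly, in poly-logarithmic amortized time with high probability, when edges are inserted by an adversary and deleted uniformly at random. We give a short, self-contained proof of their theorem with a better bound.

Our algorithm keeps one orientation of the graph, reverses the outgoing edges of any overloaded node, and counts how often it does so at each node. The counters themselves reveal a dense subgraph. For $0<\epsilon\le 1$ and a simple graph on at most $n$ nodes, a sequence of $A$ insertions interleaved with random deletions takes $O(A\log(nA)\,\epsilon^{-2})$ time with high probability, output included. The space is linear, and the adversary may be adaptive.

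**Keywords:** Densest Subgraph; Dynamic Graph; Edge Orientation; Approximation Algorithm

## 1. INTRODUCTION

Dense subgraphs are used to detect communities, events and spam in networks. These networks change continually, and they are too large for a solution to be recomputed after every change.

Epasto, Lattanzi and Sozio [11] studied the problem under adversarial insertions and uniformly random deletions. Their main result (Theorems 5 and 6 of [11]) is an algorithm that always holds a $2(1+\epsilon)$-approximation and uses linear space. With high probability it processes $A$ insertions and $R$ deletions in time

$$O\!\left(A\log A\,\log^2 n\;\epsilon^{-2}+R\log A\,\log^3 n\;\epsilon^{-4}\right).\tag{1}$$

This includes the time to write out every solution. Their proof builds a hierarchy of node sets by peeling, repairs it under insertions, and rebuilds it by a search over thresholds, assisted by a supergraph of the current graph. Rounds are then classified as good or bad and grouped into super-rounds, and runs of bad rounds are shown to be short.

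We prove the theorem without any of these components, in the same model and for $0<\epsilon\le1$. The bound (1) is replaced by $O(A\log(nA)\,\epsilon^{-2})$, which is dominated by its first term. The proof rests on two observations.

- **Work finds a dense subgraph.** An edge is flipped by its two endpoints in alternation. Hence, if many flips take place on edges that are still present, the nodes that flip most often induce a dense subgraph.
- **A random deletion undoes little progress.** Progress consists of recent flips and of the edges inside the current solution. Both are spread over the $m$ current edges, so a random deletion removes at most a $1/m$ fraction of each in expectation.

The first observation is a double count. The second is used in a single exponential-moment bound. Nothing is ever rebuilt, and the adversary may see all past deletions, which [11] does not allow.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the algorithm and its complete analysis, and Section 5 concludes.

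## 2. RELATED WORK

**Densest subgraph problem.** Charikar [6] analyzed greedy peeling and gave an exact linear program, which is rounded by taking the best level set of a fractional solution. Our Lemma 1 applies this rounding to a vector of counters. The hierarchy of [11] descends from the peeling algorithm of Bahmani, Kumar and Vassilvitskii [2].

**Edge orientations.** Reversing all outgoing edges of an overloaded node is the rule of Brodal and Fagerberg [5]. They assume a known bound on the arboricity and compare with an offline orientation. We need neither, since the counters supply the threshold. That neighbors take turns is familiar from scheduling by edge reversal [3], and comparing the firing counts of neighbors is a standard device in chip firing [14].

**Dynamic settings.** For arbitrary updates, Bhattacharya et al. [4] obtained a $(4+\epsilon)$-approximation and Sawlani and Wang [13] a $(1+\epsilon)$-approximation. Faster algorithms followed [7, 8, 10]. The simplest of these known to us is that of Chekuri and Quanrud [8], with linear space and amortized time $O(\log^2 n\;\epsilon^{-4})$. It maintains a locally balanced orientation through labels on arcs, derives global optimality by a neighborhood-growth argument, and removes an additive error by duplicating edges.

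The algorithms of [7, 8, 13] achieve a better ratio than ours and allow adversarial deletions. However, they hold the solution implicitly and charge for listing it at query time. Deriving the theorem of [11] from one of them would import its analysis and still leave the output cost to be bounded. That step needs an assumption on the deletions (see the remark in Section 3).

Closest to our design is the algorithm of Chen, Ma and Zhou [9]. It keeps an explicit solution, lets the density of that solution cap the loads of a fractional orientation, and falls back on a single edge when the solution becomes too sparse. We follow the same policy. Their repairs use augmenting paths, and their cost bounds depend on the regions searched and on the density lost. Keeping a solution until it decays already appears in [11], and averaging over a random deletion is classical; see Alberts and Henzinger [1].

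Our contribution is to extract the solution from the flip process itself, together with the short analysis that this permits.

## 3. PROBLEM DEFINITION

**Preliminaries.** Let $G=(V,E)$ be the current simple undirected graph and let $m=|E|$. Let $n\ge2$ bound the number of nodes that ever appear. For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$ and let $\rho(S)=|E(S)|/|S|$, with $\rho(\emptyset)=0$. The maximum density is $\rho_O$, and $S$ is an $\alpha$-approximation if $\rho_O\le\alpha\rho(S)$. We assume $0<\epsilon\le1$; for larger $\epsilon$, run the algorithm with $\epsilon=1$. Arithmetic operations have unit cost, and space is measured in words.

**Problem definition.** The graph starts empty. An initial graph is loaded by insertions, which count towards $A$ as in [11]. At each step an adversary, who may know the whole history, either inserts an edge of its choice or requests a deletion from a nonempty graph. The deleted edge is then drawn uniformly from $E$. Inserting an edge that is already present has no effect, and an edge that is deleted and inserted again is regarded as a new edge.

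The algorithm outputs node sets, written in full. After every update, the most recent one must be a $2(1+\epsilon)$-approximation. Writing counts towards the running time.

**Remark (not used below).** With adversarial deletions, this task has no poly-logarithmic solution. Take the $d$-dimensional hypercube, in which $s$ nodes induce at most $\frac s2\log_2 s$ edges [12]. Repeatedly insert and delete a clique on $8d+1$ further nodes. Without the clique, a 4-approximation has density at least $d/8$, and so has at least $2^{d/4}$ nodes. With the clique, it has density at least $d$, and so has $O(d)$ nodes. Every $O(\log^2 n)$ updates thus force an output of size $\Omega(n^{1/4})$.

## 4. ALGORITHMS

We first prove a counting lemma about edge flips. We then give the dynamic algorithm and analyze it.

### 4.1 Warm-up: Counting Flips

Give every edge a direction, and let $d^+(v)$ be the out-degree of $v$. To *reset* $v$ is to flip all its outgoing edges. Consider any period of time during which resets, insertions and deletions occur, with at least one reset. For this period, let

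- $x_v$ be the number of resets of $v$, and $X=\sum_v x_v$;
- $F$ be the number of flips;
- $L$ be the number of these flips made on edges that have been deleted by the end of the period.

The *level sets* of $x$ are the nonempty sets $V_i=\{v: x_v\ge i\}$ for $i\ge1$.

**LEMMA 1.** *Suppose the graph at the end of the period has $m$ edges, and let $T$ be a level set of maximum density in this graph. Then*

$$F\le L+m+2\rho(T)X.$$

PROOF. Once a reset of $u$ has flipped the edge $uv$, only a reset of $v$ can flip it again, and vice versa. The edge is therefore flipped at most $1+2\min(x_u,x_v)$ times. Also, $\min(x_u,x_v)$ is the number of indices $i\ge1$ with $uv\in E(V_i)$. Summing over the $m$ surviving edges gives

$$F-L\le m+2\sum_i|E(V_i)|\le m+2\rho(T)\sum_i|V_i|=m+2\rho(T)X.\qquad\square$$

When $L$ and $m$ are small compared with $F$, the lemma says that $\rho(T)$ is at least about half the average number of flips per reset. So we reset only nodes whose out-degree exceeds twice the density already known, by a margin, and we inspect the level sets from time to time.

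### 4.2 Fully Dynamic Case

The algorithm stores an orientation, the last output $S$, a threshold $\beta$, and the counters $x$ and $F$. Initially $S=\emptyset$, $\beta=1/2$, and the counters are zero. The execution is divided into *rounds*, each closed by lines 7–9 of Algorithm 1. A round may span many updates, and an update may span many rounds.

**Algorithm 1** *Update*

```
 1  Apply the update, directing a new edge arbitrarily.
 2  if m = 0 then return
 3  if ρ(S) < 1/2 then S ← the endpoints of any edge; output S
 4  β ← min(β, ρ(S))
 5  loop
 6      if F > 8m/ε then                          // close the round
 7          T ← a densest level set of x
 8          if ρ(T) > β then S ← T; β ← ρ(T); output S
 9          x ← 0; F ← 0
10      else if some v has d⁺(v) > 2(1+ε)β then
11          F ← F + d⁺(v); x_v ← x_v + 1; reset v
12      else return
```

The loop always terminates, as Lemma 3 will show. At all times $1/2\le\beta\le n$, and the following holds.

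**INVARIANT 1.** *Between updates, if $m\ge1$ then*

- $\beta\le\rho(S)$;
- $d^+(v)\le2(1+\epsilon)\beta$ *for every node $v$;*
- $F\le8m/\epsilon$.

The first item is ensured by lines 4 and 8. The other two are the conditions for reaching line 12. In particular $\beta=1/2$ between updates when $m=1$, and hence also when $m=0$.

**THEOREM 1.** *After every update, whether or not the deletions are random, $S$ is a $2(1+\epsilon)$-approximation of a densest subgraph.*

PROOF. This is trivial if $m=0$. Otherwise, every edge inside a set $U$ leaves some node of $U$. Hence

$$|E(U)|\le\sum_{v\in U}d^+(v)\le2(1+\epsilon)\rho(S)\,|U|.\qquad\square$$

We now state the main theorem.

**THEOREM 2.** *Let $0<\epsilon\le1$, let $A\ge1$ be an integer, and let $t\ge0$. Suppose that insertions are adversarial and deletions are uniformly random. With probability at least $1-\exp(-t)$, the total time of Algorithm 1 before the $(A+1)$-st insertion, output included, is*

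$$O\!\left(A(\log n+t)\,\epsilon^{-2}\right).$$

*The algorithm always uses $O(n+m)$ space. If there are no deletions, the time is always $O(A\log n\;\epsilon^{-2})$.*

For any constant $c$, taking $t=c\ln A$ gives time $O(A\log(nA)\,\epsilon^{-2})$ with probability at least $1-A^{-c}$. This implies (1). The last sentence of the theorem also improves the insertion-only bound of [11, Theorem 4] by a factor of $\log n$.

### Proof of Theorem 2

We first bound the number of flips deterministically, in terms of a weight carried by the deleted edges. We then show that random deletions collect little weight. Throughout, we consider the execution before the $(A+1)$-st insertion, so $m\le A$ and there are at most $A$ deletions. We use the potential

$$\Phi=m\ln(n/\beta),$$

which starts at zero and is never negative.

We also need that, at all times,

$$F\le16\max(m,1)/\epsilon.\tag{2}$$

Indeed, $F\le8\max(m,1)/\epsilon$ between updates, by Invariant 1 and because an update that empties the graph leaves $F$ unchanged. Line 1 at most halves $\max(m,1)$. A reset starts with $F\le8m/\epsilon$ and adds at most $m$.

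The next lemma says that a round is paid for either by deleted edges or by a drop in potential.

**LEMMA 2.** *Consider a closed round with $F$ flips, of which $L$ were made on edges deleted during the round. Let $\Delta\ge0$ be the decrease of $\Phi$ in line 8. Then*

$$F\le 8L/\epsilon+48\Delta/\epsilon^2.$$

PROOF. Let $m\ge1$ and $\beta$ have their values at line 7.

If $\rho(T)\ge(1+\epsilon/2)\beta$, then $\Delta\ge m\ln(1+\epsilon/2)\ge m\epsilon/3$, and (2) gives $F\le48\Delta/\epsilon^2$.

Suppose instead that $\rho(T)<(1+\epsilon/2)\beta$. The threshold never increased during the round, so every reset flipped more than $2(1+\epsilon)\beta$ edges. Thus

$$2\rho(T)X\le\frac{1+\epsilon/2}{1+\epsilon}\,F\le(1-\epsilon/4)F.$$

By line 6, $m<\epsilon F/8$. Lemma 1 now gives $F\le L+(1-\epsilon/8)F$, that is, $F\le8L/\epsilon$. $\square$

Just before a deletion, let $f(e)$ be the number of flips of the edge $e$ in the current round. Let $k=|E(S)|$, which is positive by Invariant 1. Give each current edge the *weight* $w(e)=w_1(e)+w_2(e)$, where

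$$w_1(e)=\frac{\epsilon f(e)}{8},\qquad w_2(e)=\begin{cases}m/k&\text{if }e\in E(S),\\0&\text{otherwise.}\end{cases}$$

Since $\sum_e f(e)\le F\le8m/\epsilon$, we have

$$\sum_{e\in E}w(e)\le2m.\tag{3}$$

Let $W=W_1+W_2$ be the total weight of the deleted edges, each weighed just before its deletion, split in the same way.

**LEMMA 3.** *Whatever edges are deleted, every update terminates, and the total number of flips is at most*

$$16A/\epsilon+48\,(A\ln(2n)+2W)/\epsilon^2.$$

PROOF. We first bound the increases of $\Phi$, which occur only in lines 1–4.

During an insertion these lines leave $\beta$ unchanged, so $\Phi$ grows by $\ln(n/\beta)\le\ln(2n)$.

During the deletion of an edge $e$, they leave $\beta$ unchanged if $e\notin E(S)$. The same is true if $k=1$, because $\beta$ then already has its minimum value $1/2$. In these cases $\Phi$ does not grow. In the remaining case, $e\in E(S)$ and $k\ge2$. The deletion multiplies $\rho(S)$ by $1-1/k$, and line 3 can only raise it. So the new threshold is at least $(1-1/k)\beta$, and $\Phi$ grows by at most

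$$m\ln\frac{k}{k-1}\le\frac{2m}{k}=2w_2(e).$$

Since $\Phi$ starts at zero and stays nonnegative, the rounds closed up to any moment satisfy

$$\sum\Delta\le A\ln(2n)+2W_2.$$

By the definition of $w_1$, they also satisfy $\sum L\le8W_1/\epsilon$. By Lemma 2, the number of flips in these rounds is at most

$$64W_1/\epsilon^2+48\,(A\ln(2n)+2W_2)/\epsilon^2.$$

The open round adds at most $16A/\epsilon$ flips by (2), which gives the stated bound.

The bound holds at every moment, including the middle of an update. Each iteration of the loop that does not return either flips an edge or closes a round containing a flip. Hence the loop terminates. $\square$

Randomness enters only in the following lemma.

**LEMMA 4.** *If deletions are uniformly random, then $\Pr[W>2A(t+2)]\le\exp(-t)$.*

PROOF. For $j=1,\dots,A$, let $y_j$ be the weight of the $j$-th deleted edge divided by $2A$, or zero if there is no such deletion. Condition on everything that happens before this edge is drawn. The weights are then fixed. By (3) and $m\le A$, we have $0\le y_j\le1$, and the conditional mean of $y_j$ is at most $1/A$.

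Since $\exp(y)\le1+2y$ on $[0,1]$, the conditional mean of $\exp(y_j)$ is at most $1+2/A$. Applying this for $j=A,\dots,1$ gives

$$\mathbb E\left[\exp\!\left(\frac{W}{2A}\right)\right]\le(1+2/A)^A\le\exp(2).$$

Markov's inequality completes the proof. $\square$

PROOF OF THEOREM 2. By Lemmas 3 and 4, there are $O(A(\log n+t)\,\epsilon^{-2})$ flips with probability at least $1-\exp(-t)$. Without deletions $W=0$, and there are always $O(A\log n\;\epsilon^{-2})$ flips. It remains to implement the algorithm in linear space, with amortized time $O(\log n)$ per update and $O(1)$ per flip.

*Updates and resets.* Keep doubly linked lists of all edges and of the incoming and outgoing edges of each node. Search trees locate nodes and edges in $O(\log n)$ time. Keep the nodes in buckets by out-degree, with a pointer to the highest nonempty bucket. Each flip or update changes at most two out-degrees, each by one. So maintaining the buckets and performing the test in line 10 take constant time. Store $S$ as a list of marked nodes together with $|E(S)|$, so that $\rho(S)$ is also maintained in constant time.

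*Closing a round.* Keep a list of the nodes with $x_v>0$. This is $V_1$, and one pass over the edges gives $|E(V_1)|$. Obtain $V_{i+1}$ by scanning $V_i$ and removing the nodes with $x_v=i$ one at a time. At each removal, update the edge count from the adjacency lists of the removed node. Only the current level and the best index so far, with its counts, are stored. Finding $T$, writing it out and clearing the counters therefore take time

$$O\Big(m+\sum_i|V_i|\Big)=O(m+X).$$

This is $O(F)$, because $X\le F$ and $m<F$ when a round closes. Unmarking a discarded solution is charged to its creation.

All these structures occupy $O(n+m)$ words. $\square$

**Handling node insertions.** The algorithm never refers to $n$ or $A$. A node is created when it first appears, with out-degree zero and $x_v=0$. The node set therefore need not be known in advance.

## 5. CONCLUSIONS AND FUTURE WORK

We have reproved the theorem of Epasto, Lattanzi and Sozio using one orientation, one vector of counters and one potential. Under uniformly random deletions and adaptive insertions, the amortized time is $O(\log(nA)\,\epsilon^{-2})$ with high probability. Our results are theoretical, and we have not evaluated the algorithm experimentally.

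The factor 2 comes from Lemma 1, where each visit of an edge to its less active endpoint pays for two flips. It would be interesting to know whether a fractional version of the reset rule gives a $(1+\epsilon)$-approximation with an equally short analysis.
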